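# Hardness of weakly learning a well-specified five-unit sigmoid network under subexponential LWE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of learning a two-layer network of fixed size when the network gives exactly the conditional probability of the label. Assuming subexponential hardness of learning with errors (LWE), we show that no polynomial-time algorithm solves this problem for all input distributions, whatever form its hypothesis takes. The networks have Boolean inputs, five logistic hidden units with weights in $[-1,1]$, and a linear output unit with weights $\pm1/2$. The gap is independent of the dimension and essentially the largest possible. For every constant $\varepsilon>0$, even if the true network has quadratic loss at most $\varepsilon$, it is hard to improve by an inverse polynomial on the loss $1/4$ of the constant prediction. The same holds for softplus units.

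## 1. Introduction

A hardness result for a network of fixed size usually restricts the learner's hypothesis, or allows labels that the network does not explain. In this paper we show, under a standard cryptographic assumption, that neither concession is needed.

The first concession is made by NP-hardness results. Blum and Rivest [3] prove that fitting a sample with two threshold units is hard, and Khot and Saket [12] extend this to weak learning with any constant number of units. Jones [10] and Vu [24] treat quadratic loss with a linear output unit, with gaps that vanish as the instance grows. Bartlett and Ben-David [2] obtain gaps that depend only on the number of hidden units, for other output units. They conjecture that a dimension-independent gap also holds for a linear output with bounded weights. They also observe that no hardness result allowing arbitrary hypotheses was known for networks of fixed size. These two questions are our starting point.

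For noise-free labels, the known results that allow arbitrary hypotheses still need a growing network. In dimension $N$, Klivans and Sherstov [13] use $N^{\gamma}$ threshold units and Tiegel [23] uses $\omega(\log\log N)$, both under lattice assumptions. Daniely and Vardi [5] use $\omega(1)$ units, assuming local pseudorandom generators. One unit suffices if its activation is periodic [21].

The second concession is made in the agnostic and Massart models, where even one halfspace is hard to learn [22, 6]. There the conditional probability of the label is not computed by the target class. The result closest to ours is due to Diakonikolas, Ma, Ren and Tzamos [7], who consider three-class linear classifiers with a known noise matrix. Their model does specify the label distribution, but their lower bound is for statistical query algorithms.

We work in the probabilistic concept model of Kearns and Schapire [11], in which the label of $x$ is 1 with probability $f(x)$. Under subexponential LWE, we show that weak learning is hard when $f$ is a five-unit network with bounded weights and arbitrarily small constant loss. For sigmoid hidden units and probabilistic labels, this answers both questions of [2], with a cryptographic assumption in place of $\mathrm P\ne\mathrm{NP}$.

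The proof begins as in [22, 6]. A polynomial decodes LWE samples unless a hidden inner product is unusually large, and it becomes linear when its monomials are treated as inputs. The exceptions are rare, but a polynomial-time learner sees many of them, so they cannot be relabeled without justification. Our new step is to add three units of very small amplitude and then *solve for the input distribution*. We choose it so that its product with the network has essentially no low frequencies. The labeled examples, including the exceptions, can then be generated from LWE samples.

The extra units exploit the theorem of Minsky and Papert [16] that a quadrant has no polynomial sign representation, in the dual form used in [18, 20]. Hidden periodic densities come from [4], and mixing over their periods from [17, 6].

For comparison, a single logistic unit can be learned by convex optimization. Small sigmoid networks can also be learned efficiently when the inputs and weight vectors have bounded *Euclidean* norm [8].

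## 2. Preliminary definitions and notation

### 2.1. Networks and weak learning

Let $\sigma(z)$ be the logistic function $e^z/(1+e^z)$ or the softplus function $\log(1+e^z)$. We use only the following properties. On the real line, $\sigma'>0$ and $\sup\sigma\ge1$. Also $\sigma(z)=\chi(e^z)$, where $\chi$ is holomorphic off $(-\infty,-1]$ and $\chi(u)=u+O(u^2)$ near $0$.

Let $\mathcal N_N$ be the class of functions on $\{0,1\}^N$ of the form
$$f(x)=\tfrac12+\tfrac12\big[\sigma(w_1\cdot x)-\sigma(w_2\cdot x)+\sigma(w_3\cdot x)-\sigma(w_4\cdot x)-\sigma(w_5\cdot x)\big],$$
with $w_i\in[-1,1]^N$. A distribution on $\{0,1\}^N\times\{0,1\}$ is *specified by* $f$ if $\Pr[y=1\mid x]=f(x)$ on its support. The *loss* of a function $g$ is $\mathbf E(y-g(x))^2$.

**Definition.** A *weak learner at level $\varepsilon$* is a randomized algorithm with the following property, for some integer $c\ge1$ and all large $N$. Given examples from any distribution specified by some $f\in\mathcal N_N$ of loss at most $\varepsilon$, it runs in time $N^c$. With probability at least $2/3$ it outputs a circuit $g:\{0,1\}^N\to[0,1]$ of loss at most $1/4-N^{-c}$.

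### 2.2. Learning with errors

Let $\mathbf T=\mathbf R/\mathbf Z$.

**Torus LWE$_\alpha$.**
*Input:* Independent samples $(a,b)\in\mathbf T^n\times\mathbf T$, with $a$ uniform.
*Goal:* Decide whether $b$ is uniform and independent of $a$, or $b=s\cdot a+e$. Here $s\in\{\pm1\}^n$ is fixed across samples, and $e$ is independent centered Gaussian noise of known width $\alpha(n)$.

The *subexponential LWE assumption*, in the form used in [6], concerns Regev's problem [19] in dimension $\ell$, with polynomial modulus and discrete Gaussian noise of width a large constant times $\sqrt\ell$. It states that for every $\beta<1$, no algorithm distinguishes such samples from uniform in time $2^{O(\ell^\beta)}$ with advantage $2^{-O(\ell^\beta)}$.

**Fact** (Diakonikolas et al. [6], building on [15, 9]). *Under this assumption, for all $\beta<1$ and $\gamma>0$, Torus LWE$_\alpha$ with a uniformly random $s$ and some $\alpha=O(n^{-\gamma})$ cannot be solved in time $2^{O(n^\beta)}$.*

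### 2.3. Fourier notation

We write $t=(t_0,t_1,t_2)\in\mathbf R^3$ and $\hat g(\xi)=\int g(t)e^{-2\pi i\xi\cdot t}dt$. If $g(t)=\int e^{2\pi i\xi\cdot t}\,d\lambda(\xi)$ for a finite complex measure $\lambda$, then $\|g\|_A$ is the total variation of $\lambda$, and the *spectrum* of $g$ is the support of $\lambda$. We have $\|g\|_\infty\le\|g\|_A$ and $\|gh\|_A\le\|g\|_A\|h\|_A$. A *trigonometric sum* is a real function with finite spectrum. A quantity is *rapidly small* if it is $O(n^{-j})$ for every $j$.

## 3. Results

Our main result is a reduction. It is proved in the next section.

**Theorem 1.** *Suppose that there is a weak learner at some constant level $\varepsilon>0$. Then for every efficiently computable $\alpha(n)\to0$, Torus LWE$_\alpha$ can be solved with constant advantage, for every secret, in time $2^{O(n^{0.9})}$. Hence, under the subexponential LWE assumption, there is no weak learner at any constant positive level.*

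The theorem implies hardness of classification, and of approximate sample error minimization in the sense of [2].

**Corollary 1.** *Assume subexponential LWE, and fix $\varepsilon\in(0,1/8)$ and an integer $c\ge1$. No randomized polynomial-time algorithm does either of the following.*

1. *Given examples from any distribution specified by a network in $\mathcal N_N$ of loss at most $\varepsilon$, output a classifier with error at most $1/2-N^{-c}$.*
2. *Given a sample on which some network in $\mathcal N_N$ has average loss at most $\varepsilon$, output a $[0,1]$-valued circuit of description length at most $N^c$ with average loss at most $1/4-\varepsilon$.*

## 4. Reductions

Fix $\varepsilon\in(0,1/10)$ and a weak learner at level $2\varepsilon$ with exponent $c$. For large $n$, let $d$ be the least even integer exceeding $n^{0.8}$, and put
$$m=600cd,\qquad \Omega=n^{0.55},\qquad \nu=n^{0.7},\qquad \delta=n^{-13},\qquad W(t)=e^{-|t|^4}.$$
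Except in Lemma 1, implied constants may depend on $\sigma$, $\varepsilon$ and $c$.

We first construct a network $F$ on $\mathbf R^3$ whose units are applied to polynomials of degree at most $d$. We then find a positive function $M$ such that all moments of $FM$ up to order $m$ vanish. Neither function depends on the secret. Finally we substitute three hidden inner products for $t$.

### 4.1. Weighted polynomials

Let $H\subset L^2(\mathbf R^3)$ consist of the functions $W\Phi$, where $\Phi$ is a real polynomial of degree at most $m$. We need a crude form of the localization of weighted polynomials (compare [14]).

**Lemma 1.** *There is an absolute constant $c_1\ge1$ such that, with $R=c_1m^{1/4}$ and $B=c_1m^{3/4}$, every $g\in H$ with $\|g\|_2=1$ satisfies*
$$|g(t)|\le e^{-m-|t|}\quad(|t|\ge R),\qquad |\hat g(\xi)|\le e^{-m-|\xi|}\quad(|\xi|\ge B).$$

**Proof.** Put $a=m^{1/4}$ and $g=W\Phi$. On $[-a,a]^3$ we have $W\ge e^{-9m}$, so $\Phi$ has $L^2$ norm at most $e^{9m}$ there. Expand $\Phi$ in products of Legendre polynomials on this cube. The $j$th Legendre polynomial has modulus at most $(1+2|u|)^j$ at $u\in\mathbf C$. Hence $|\Phi(z)|\le e^{O(m)}(1+2|z|/a)^m$ on $\mathbf C^3$.

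The function $|t|^4$ extends to $(z\cdot z)^2$, whose real part at $z=t+iy$ is at least $|t|^4/2-17|y|^4$. So for $|y|\le a$,
$$|g(t+iy)|\le e^{O(m)}(3+2|t|/a)^me^{-|t|^4/2}\le e^{O(m)-|t|^4/4}.$$
Shifting the contour by $y=-a\xi/|\xi|$ gives $|\hat g(\xi)|\le e^{O(m)-2\pi a|\xi|}$. Both claims follow for large $c_1$. □

Set $\omega=d/(160R)$ and $K=\lceil 2B/\omega\rceil$. Then $R=\Theta(n^{0.2})$, both $B$ and $\omega$ are $\Theta(n^{0.6})$, and $K=\lceil320c_1^2m/d\rceil$ is a constant.

### 4.2. Three correcting units

Let $V_K$ be the space of real trigonometric polynomials on $\mathbf T^2$ of degree at most $K$ in each variable.

**Lemma 2.** *There are an integer $A$ and real trigonometric polynomials $M_0,M_1$ on $\mathbf T^2$, depending only on $K$, with the following properties. The function $M_0$ is strictly positive and has mean $1$. With*
$$G(\theta)=1-e^{-A\sin2\pi\theta_1}-e^{-A\sin2\pi\theta_2},$$
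*each of $GM_0$, $M_1$ and $GM_1-1$ is orthogonal to $V_K$.*

**Proof.** We first show that no nonzero real analytic $v$ is, near the origin, nonnegative on the positive quadrant and nonpositive on the other three. Write $v=\theta_1^jv_*$ with $v_*(0,\cdot)\not\equiv0$. Then $v_*(0,\theta_2)\ne0$ for all small $\theta_2\ne0$. Crossing $\theta_1=0$ with $\theta_2>0$ shows that $j$ is odd. Crossing it with $\theta_2<0$ shows that $j$ is even, a contradiction.

As $A\to\infty$, $G$ tends to $1$ where both sines are positive, and to $-\infty$ where either is negative. The unit sphere of $V_{2K}$ is compact, so for some $A$,
$$\text{no nonzero }v\in V_{2K}\text{ satisfies }Gv\ge0\text{ everywhere.}\tag{1}$$

Let $\pi_K$ be the orthogonal projection onto $V_K$. As $P$ ranges over strictly positive trigonometric polynomials, $\pi_K(GP)$ ranges over a convex cone. If this cone were not all of $V_K$, some nonzero $v\in V_K$ would have $\int GvP\ge0$ for all such $P$, contradicting (1). So the cone contains $0$, and normalizing gives $M_0$.

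Next consider the linear map $P\mapsto(\pi_KP,\pi_K(GP))$ on all real trigonometric polynomials. If it were not onto $V_K\times V_K$, we would have $u+Gv=0$ for some $u,v\in V_K$, not both zero. Then both are nonzero, and $G\cdot(-uv)=u^2\ge0$ contradicts (1). Take $M_1$ to be a preimage of $(0,1)$. □

From now on, functions on $\mathbf T^2$ are regarded as functions of $t$ through $\theta=(\omega t_1,\omega t_2)$. Put $\eta=\frac12\min M_0$.

### 4.3. Two units that carry the label

Let $S$ be $1-2\varepsilon$ times a Fejér mean of $\operatorname{sgn}\cos2\pi\theta$, of large constant degree. Then
$$S(\theta+\tfrac12)=-S(\theta),\qquad |S|\le1-2\varepsilon,\qquad \int_{\mathbf T}S^2\ge1-4\varepsilon.$$
Let $\zeta$ have a fixed smooth bump density in the unit ball of $\mathbf R^3$, and put
$$J(\theta,t)=\mathbf E_\zeta\, S(\theta+\zeta\cdot t).$$

Let $\mathcal S$ be the space of Schwartz functions on $\mathbf T\times\mathbf R^3$ that change sign under $\theta\mapsto\theta+\frac12$. It contains $J$. For $\Lambda=\sum_k\Lambda_k(t)e^{2\pi ik\theta}\in\mathcal S$, define
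$$\|\Lambda\|_*=\sum_k\|\Lambda_k\|_A,\qquad \Lambda^\sharp(t)=\Lambda(\nu t_0,t).$$
The norm $\|\cdot\|_*$ is continuous on $\mathcal S$.

The transform of $\Lambda^\sharp$ is $\sum_{k\text{ odd}}\hat\Lambda_k(\xi-(k\nu,0,0))$. Hence $\|\Lambda^\sharp\|_A\le\|\Lambda\|_*$. For fixed $\Lambda$, this transform has rapidly small $L^1$ and $L^2$ norms on the set $|\xi_0|\le\nu/2$, which we call *the slab*.

**Lemma 3.** *There is a trigonometric sum $p_0$ on $\mathbf T\times\mathbf R^3$, independent of $n$, such that*
$$\Gamma=\sigma(p_0-2|t|^4)-\sigma(-p_0-2|t|^4)$$
*satisfies $\Gamma\in\mathcal S$, $\Gamma/W\in\mathcal S$ and $\|\Gamma-J\|_*<\varepsilon/4$.*

**Proof.** Multiplying $J$ by a wide smooth cutoff in $t$ gives a compactly supported $J'\in\mathcal S$ with $|J'|<1$ and $\|J'-J\|_*<\varepsilon/8$. For each $t$, the map
$$u\mapsto\sigma(u-2|t|^4)-\sigma(-u-2|t|^4)$$
is odd, has positive derivative, and has range containing $(-1,1)$. So $J'$ is the image of a smooth, compactly supported $p'\in\mathcal S$.

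Periodize $p'$ in each coordinate of $t$ with a large integer period $j$. Truncate its Fourier series so that all derivatives of order at most $j$ change by at most $1/j$. The resulting sums contain only odd harmonics of $\theta$. Each of their derivatives is bounded uniformly in $j$ and converges locally uniformly to that of $p'$.

For bounded $u$, $\sigma$ and each of its derivatives are $O(W^2)$ at $u-2|t|^4$. Thus the corresponding functions $\Gamma$ and $\Gamma/W$ lie in $\mathcal S$, and $\Gamma\to J'$ in $\mathcal S$. Take $j$ large. □

### 4.4. The network

We now replace trigonometric sums by polynomials.

**Lemma 4.** *Let $p$ be a trigonometric sum on $\mathbf R^3$ with $\|p\|_A=O(1)$ and frequencies of length at most $\lambda\le d/160$. Put $r=80\lambda/d$. There is a real polynomial $q$ of degree at most $d$, whose coefficients have absolute sum $O(e^d)$, such that*
$$0\le p(t)-q(t)\le2(r|t|)^d\qquad(t\in\mathbf R^3).$$
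*For $j\in\{1,2\}$ and $b\ge0$, the transforms of $\sigma(q-j|t|^4-b)$ and $\sigma(p-j|t|^4-b)$ are $O(e^{-2\pi|\xi|/n^3})$.*

**Proof.** Let $P$ be the Taylor polynomial of $p$ of degree $d-1$, and put $q=P-r^d(t\cdot t)^{d/2}$. The coefficients have absolute sum $O(e^{2\pi\sqrt3\lambda})+(r\sqrt3)^d=O(e^d)$. For $z=t+iy$ with $|y|\le n^{-3}$,
$$|p(z)-P(z)|=O\big((2\pi\lambda|z|)^d/d!\big)=O(4^{-d})(r|z|)^d.$$
Taking $y=0$ gives the stated inequalities.

If $r|z|\le1/2$, then $|q(z)-p(z)|=O(2^{-d})$. Otherwise $|z|\ge1$, so $z\cdot z=|z|^2(1+O(n^{-3}))$ and $(z\cdot z)^{d/2}=|z|^d(1+o(1))$. In both cases the argument of $\sigma$ at $z$ is
$$Z=p(t)-b+o(1)-(1+o(1))U,\qquad U=(r|z|)^d+j|t|^4,$$
where the complex $o(1)$ terms are uniform in $z$.

If $U$ exceeds a suitable constant, then $\operatorname{Re}Z\le-1$. If it does not, then $|\operatorname{Im}Z|\le1$ and $\operatorname{Re}Z\le O(1)$. So $e^Z$ stays in a fixed compact subset of the domain of $\chi$. Therefore $\sigma(Z)$ is holomorphic, with $|\sigma(Z)|=O(|e^Z|)=O(e^{-|t|^4/2})$. A contour shift gives the bound on the transform. The same argument applies to $p$, with the first term of $U$ omitted. □

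Let $q_1,q_2$ be the polynomials given by Lemma 4 for $\pm p_0(\nu t_0,t)$, with $\lambda=\Theta(\nu)$. Let $q_4,q_5$ be those for $-A\sin2\pi\omega t_1$ and $-A\sin2\pi\omega t_2$, with $\lambda=\omega$. With $b=\log(1/\delta)$, define $F=F_1+F_2$ by
$$F_1=\sigma(q_1-2|t|^4)-\sigma(q_2-2|t|^4),$$
$$F_2=\sigma(-|t|^4-b)-\sigma(q_4-|t|^4-b)-\sigma(q_5-|t|^4-b).$$
Put $E=F-J^\sharp$.

**Lemma 5.**

(a) *The functions $F_1/W$ and $F_2/(\delta W)$ are $O(1)$ everywhere, and $F_2/(\delta W)=G+O(\delta)$ for $|t|\le R$.*

(b) *The transform of $F_1/W$ has rapidly small $L^2$ norm on the slab.*

(c) *We have $\|E\|_A\le\varepsilon/3$, and $\hat E$ has $L^1$ norm $o(1)$ on the slab. In particular, $|F|\le1-\varepsilon$ and $\|F\|_A=O(1)$.*

**Proof.** Each $q_i$ is bounded above by a constant, and $\sigma(u)=e^u(1+O(e^u))$ when $u$ is bounded above. For $q_4$ and $q_5$ we have $rR=1/2$, so their approximation errors are $O(2^{-d})$ on $|t|\le R$. This proves (a).

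For $q_1$ and $q_2$ we have $1/r=\Theta(n^{0.1})$, and
$$|F_1-\Gamma^\sharp|=O(W^2)\min\{1,(r|t|)^d\}.$$
Splitting at $|t|=1/(2r)$ shows that $(F_1-\Gamma^\sharp)/W$ has rapidly small $L^1$ and $L^2$ norms. Since $\Gamma/W\in\mathcal S$, (b) follows.

It also follows that $\|F-\Gamma^\sharp\|_1=O(\delta)$. Use this to bound the transform for $|\xi|\le n^4$, and use Lemma 4 for larger $\xi$. We get
$$\|F-\Gamma^\sharp\|_A=O(n^{12}\delta+2^{-n})=o(1).$$
Since $E=(F-\Gamma^\sharp)+(\Gamma-J)^\sharp$, Lemma 3 gives (c). □

### 4.5. Solving for the input distribution

Call the set $\|\xi\|_\infty<\Omega$ *the low cube*. These are the frequencies that we cannot obtain from LWE. A rapidly small error there is not enough, because the learner will run for time $n^{\Theta(d)}$. The next lemma reduces the error far below the reciprocal of that time.

**Lemma 6.** *There is a real function $h$ with spectrum in $|\xi|\le B$ and $\|h\|_A=o(1)$ such that, for*
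$$M=M_0+M_1h,$$
*the transform of $FM$ has $L^1$ norm at most $n^{-m/30}$ on the low cube.*

**Proof.** Let $\Pi$ be the $L^2$ projection onto frequencies $|\xi|\le B$. For a unit vector $g\in H$, Lemma 1 and Cauchy–Schwarz give
$$\|g-\Pi g\|_2=O(e^{-m}),\qquad\|\Pi g\|_A=O(B^{3/2}).$$
Define a bilinear form and a linear functional on $H$ by
$$\mathcal B(g,g')=\frac1\delta\int\frac FW\,M_1\,(\Pi g)\,g',\qquad \mathcal L(g')=\frac1\delta\int\frac FW\,M_0\,g'.$$

**Claim.** *Uniformly over unit vectors $g,g'\in H$, we have $\mathcal B(g,g')=\langle g,g'\rangle+o(1)$ and $\mathcal L(g')=O(\delta R^{3/2})$.*

*Proof of the claim.* Consider first the contributions of $F_1$. The function $F_1/W$ is $O(W)$, so replacing $g'$ by $\Pi g'$ changes them by $O(e^{-m}/\delta)$. The functions $M_1(\Pi g)(\Pi g')$ and $M_0\Pi g'$ have $L^2$ norm $O(B^{3/2})$. Since $M_0$ and $M_1$ do not depend on $t_0$, both have spectrum in $|\xi_0|\le2B$, which lies in the slab. By Lemma 5(b), both contributions are rapidly small.

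For $F_2$, replace $F_2/(\delta W)$ by $G$. By Lemmas 5(a) and 1, this changes $\mathcal B$ by $O(\delta)$ and $\mathcal L$ by $O(\delta R^{3/2})$. By Lemma 2, the absolutely convergent Fourier series of $GM_0$ and $GM_1-1$ contain only frequencies of length at least $(K+1)\omega>2B$. Lemma 1 therefore gives $\int GM_0g'=O(e^{-m})$. Also,
$$\int GM_1(\Pi g)g'=\int GM_1(\Pi g)(\Pi g')+O(e^{-m})=\langle\Pi g,\Pi g'\rangle+O(e^{-m}).$$
This proves the claim.

The operator of $\mathcal B$ is thus within $o(1)$ of the identity. So there is $g\in H$ with $\mathcal B(g,\cdot)=-\mathcal L$ and $\|g\|_2=O(\delta R^{3/2})$. Put $h=\Pi g$. Then $\|h\|_A=O(\delta(RB)^{3/2})=o(1)$. Taking $g'=W\Phi$ gives the exact identity
$$\int FM\,\Phi=0\qquad\text{whenever }\deg\Phi\le m.$$

We have $|FM|=O(W)$. Subtracting the Taylor polynomial of $e^{-2\pi i\xi\cdot t}$, we obtain, for $\xi$ in the low cube,
$$|\widehat{FM}(\xi)|\le O(1)\frac{(4\pi\Omega)^m}{m!}\int|t|^me^{-|t|^4}dt\le\big(O(\Omega m^{-3/4})\big)^m=\big(O(n^{-0.05})\big)^m.$$
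The cube has volume $8\Omega^3$, and the lemma follows. □

Note that $M\ge\eta$ for large $n$. The spectra of $M_0-1$ and $M_1h$ avoid the low cube, since $\omega>\Omega$ and $(K+1)\omega-B>\Omega$.

### 4.6. Generating examples from LWE

Write $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$, and let $\rho$ be the probability density proportional to
$$\operatorname{sinc}^4(u/4)\,\operatorname{sinc}^{2n}(u/2n).$$
The integral of this expression is bounded below by a positive constant. So $\rho$ has mean zero, variance $O(1)$, and mass $O(9^{-n})$ outside $[-2n,2n]$. Its transform vanishes outside $(-1,1)$. Consequently,
$$\gamma u\bmod1\text{ is exactly uniform when }u\sim\rho\text{ and }|\gamma|\ge1.\tag{2}$$

Let $\mu$ be the law of $v=(v^0,v^1,v^2)\in(\mathbf R^n)^3$ with independent coordinates drawn from $\rho$. For a secret $s$, set
$$t_i=s\cdot v^i/\Omega.$$
Then $\mathbf E_\mu e^{2\pi i\xi\cdot t}=0$ outside the low cube, so $\mathbf E_\mu M=1$. Let $D_s$ be the distribution in which $v$ has density $M(t)$ relative to $\mu$, and
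$$\Pr[y=1\mid v]=(1+F(t))/2.$$

**Lemma 7.** *Under $D_s$, the function $(1+F)/2$ has loss at most $3\varepsilon/2$.*

**Proof.** The loss is $(1-\mathbf E_\mu MF^2)/4$. Since $\mathbf E_\mu|t|^2=O(n/\Omega^2)=o(1)$, we have $\mathbf E_\mu|J^\sharp-S(\nu t_0)|=o(1)$. By (2), $\nu t_0\bmod1$ is uniform, and it is independent of $M_0$. Since $M=M_0+o(1)$ and $|F-J^\sharp|\le\varepsilon/3$,
$$\mathbf E_\mu MF^2\ge\int S^2-2\varepsilon/3-o(1)\ge1-5\varepsilon.\qquad\square$$

**Lemma 8.** *There is a procedure, not given $s$, that uses an expected constant number of Torus LWE samples and outputs a pair $(v,y)$. If the samples have secret $s$, its output is within total variation distance $O(n^{-m/30})$ of $D_s$. If they are uniform, then $y$ is a fair bit independent of $v$.*

**Proof.** Call a function $P(\omega t_1,\omega t_2)\,U(\xi\cdot t)$ *elementary* if both of the following hold.

- $P$ and $U$ are trigonometric polynomials of degree $O(1)$, bounded above and below by positive constants.
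- Either $|\xi_0|\ge\Omega$, or $P=1$ and $\|\xi\|_\infty\ge\Omega$.

*Sampling an elementary function.* Suppose $|\xi_0|\ge\Omega$. By (2), under $\mu$ the vectors
$$\Omega^{-1}\sum_i\xi_iv^i,\qquad \omega v^1/\Omega,\qquad\omega v^2/\Omega\pmod1$$
are independent and uniform. Take three samples $(a_j,b_j)$, and draw $v$ from $\mu$ conditioned on these vectors being $a_0,a_1,a_2$. To do so, draw $v^1$ and $v^2$ and then $v^0$. Each coordinate is drawn from an arithmetic progression, with weights proportional to $\rho$.

Then $v\sim\mu$. Since $s$ is integral, $b_0,b_1,b_2$ equal $\xi\cdot t,\omega t_1,\omega t_2$ modulo 1, plus independent noise terms.

Obtain $\tilde P,\tilde U$ from $P,U$ by dividing each Fourier coefficient by the corresponding coefficient of the noise. Since $\alpha\to0$ and the degrees are bounded, these functions are positive and bounded for large $n$. Accept $v$ with probability $\tilde P(b_1,b_2)\tilde U(b_0)/C$, where $C$ is a large constant common to all the elementary functions used below.

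Given $v$, the acceptance probability is exactly $PU/C$. For uniform samples it is $(\int P)(\int U)/C$, independently of $v$. When $P=1$, only the first condition is imposed, and any coordinate with $|\xi_i|\ge\Omega$ can play the role of $\xi_0$.

*Decomposing the target.* Write $E=E'+E''$, where $\hat E'$ is the restriction of $\hat E$ to $|\xi_0|\ge\Omega$. By Lemma 5(c), $\|E'\|_A\le\varepsilon/3$ and $\|E''\|_A=o(1)$. We have the identity
$$M(1\pm F)=M_0(1-\varepsilon\pm J^\sharp)+(M_0-\eta)(\varepsilon\pm E')+(\eta\varepsilon+Y_\pm),\tag{3}$$
where
$$Y_\pm=M_1h\pm\big[FM-M_0J^\sharp-(M_0-\eta)E'\big]=M_1h\pm\big[FM_1h+M_0E''+\eta E'\big].$$
The second expression shows that $\|Y_\pm\|_A\le\eta\varepsilon/2$. In the first, only $FM$ has spectrum in the low cube. Let $Y'_\pm$ be $Y_\pm$ with that part of its spectrum removed. By Lemma 6, $\|Y_\pm-Y'_\pm\|_\infty\le n^{-m/30}$.

The first term of (3) is an average of elementary functions, with $U=1-\varepsilon\pm S$ and $\xi=(\nu,0,0)+\zeta$. For the others, note that a real function $\phi$ with integrable transform satisfies
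$$\phi(t)=\mathbf E_\xi\big[\|\phi\|_A\cos(2\pi\xi\cdot t+\arg\hat\phi(\xi))\big],$$
where $\xi$ has density proportional to $|\hat\phi|$. Applying this to $\pm E'$ and $Y'_\pm$ shows that $(M_0-\eta)(\varepsilon\pm E')$ and $\eta\varepsilon+Y'_\pm$ are also averages of elementary functions.

*The procedure.* Choose a sign and one of the three terms uniformly. Draw an elementary function from the corresponding average, and run the acceptance test. On acceptance, output $v$, with $y=1$ for the sign $+$ and $y=0$ otherwise. On rejection, start again.

With secret $s$, the accepted mass for each sign has density
$$\big(M(1\pm F)+O(n^{-m/30})\big)/(6C)$$
relative to $\mu$. With uniform samples it has the constant density
$$\big((1-\varepsilon)+(1-\eta)\varepsilon+\eta\varepsilon\big)/(6C)=1/(6C).$$
Normalizing proves the lemma. □

*Precision and running time.* We may take the coefficients of $p_0$ to be rational, since the inequality in Lemma 3 is strict. The coefficients of $M_0$ and $M_1$ solve fixed linear systems whose entries are integrals of explicit functions, and we take the free variables to be rational.

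Everything else comes from three-dimensional integrals of explicit, rapidly decreasing functions and one linear system of dimension $O(m^3)$. In the monomial basis of $H$, this system has condition number $2^{O(m\log m)}$, by the Claim and the bound on $\Phi$ in Lemma 1. Quadrature on grids therefore implements the procedure to total variation error $2^{-n^{0.85}}$ in time $2^{O(n^{0.85})}$.

### 4.7. Boolean inputs and bounded weights

**Proof of Theorem 1.** Under $D_s$, all coordinates of $v$ lie in $[-2n,2n]$ except with probability $O(n9^{-n})$. If they do not, replace $v$ by $0$.

Each of the five arguments of $\sigma$ in $F$ is a polynomial of degree at most $d$ in $v/(2n)\in[-1,1]^{3n}$. Its coefficients have absolute sum $O(e^d)(2n^2/\Omega)^d\le n^{2d}$. There are at most $(3n+1)^d\le n^{2d}$ monomials.

Write the value of each monomial as $-1+\sum_{i=0}^{2n}2^{-i}\beta_i$ with bits $\beta_i$, up to error $2^{-2n}$. Let $x(v)$ consist of $n^{2d}$ copies of each of these bits and of the constant bit 1, padded with zeros to length $N=n^{5d}$. This encoding does not depend on $s$.

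Sharing each coefficient equally among the copies gives a network $f_s\in\mathcal N_N$ with
$$f_s(x(v))=(1+F(t))/2+O(2^{-n}).$$
Since $|F|\le1-\varepsilon$, these values lie in $[0,1]$. Let $D'_s$ have the input distribution of $x(v)$ under $D_s$, with labels drawn according to $f_s$. Then $D'_s$ is specified *exactly* by $f_s$. It is within $O(2^{-n})$ of the encoded $D_s$, so by Lemma 7 the loss of $f_s$ is at most $2\varepsilon$.

To solve Torus LWE, generate examples by Lemma 8, encode them, and run the learner for $N^c$ steps. Evaluate its hypothesis on $N^{3c}$ fresh examples. Report that there is a secret if the average loss is at most $1/4-N^{-c}/2$. Otherwise, or if no hypothesis is returned, report that the samples are uniform.

With secret $s$, the joint law of all the examples differs from that of independent examples from $D'_s$ by
$$O(N^{3c}n^{-m/30})=O(n^{15cd-20cd})=o(1).$$
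By Hoeffding's inequality, we report a secret with probability at least $2/3-o(1)$. With uniform samples, every hypothesis has loss at least $1/4$, up to the numerical error, so we report a secret with probability $o(1)$.

The running time is $N^{O(c)}2^{O(n^{0.85})}\le2^{O(n^{0.9})}$. The last assertion of the theorem follows from the Fact in Section 2.2. □

**Proof of Corollary 1.** If a classifier $g$ has error at most $1/2-\gamma$, then $\frac12+\gamma(2g-1)$ has loss at most $1/4-\gamma^2$. So an algorithm for (1) gives a weak learner.

For (2), draw $N^{c+1}$ examples from a distribution specified by a network of loss at most $\varepsilon/2$. With probability $1-o(1)$ the sample meets the promise. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every circuit of description length at most $N^c$ has average loss within $\varepsilon/2$ of its true loss. So an algorithm for (2) also gives a weak learner. □

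## 5. Extensions and future work

Our labels are random, although the optimal loss is an arbitrarily small constant. Whether networks of fixed size are hard to learn from deterministic labels remains open, even for an intersection of two halfspaces. Subexponential algorithms for that problem are now known [1].

The proof uses the smoothness of $\sigma$ and its exponential tail, which supplies the weight $W$. We have not proved the theorem for threshold or ReLU units. Nor does it establish the NP-hardness form of the conjecture in [2].

Lemma 2 is proved by compactness, so we exclude every polynomial running time without naming a superpolynomial bound. The quantitative results in [20] may provide one. It would also be interesting to know whether polynomial hardness of LWE suffices, and whether fewer than five units with bounded weights give the same gap.
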